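\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Weak Convergence for the\\
Counterfactual Kaplan-Meier Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{Su} states that the counterfactual and the
unconditional Kaplan-Meier estimators converge jointly, at the rate $\sqrt n$,
to a Gaussian process. We give a short and self-contained proof. It rests on one
maximal inequality for sums of independent processes of bounded variation, which
follows from Doob's inequality by sorting. This inequality linearizes both
estimators, controls the average over the counterfactual covariates, and yields
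tightness. We need no entropy bound, no theorem on U-processes, no stochastic
calculus, and no uniform convergence rate in the covariates. The proof also
removes the smoothness and symmetry conditions on the kernel, and it weakens the
bandwidth condition $nh^{3d}/(\log n)^3\to\infty$ to $nh^{2d}\to\infty$.

\bigskip\noindent
\textit{Keywords}: Counterfactual distribution, Kaplan-Meier estimator, Random
censoring, Maximal inequality

\medskip\noindent
\textit{JEL Classification}: C14, C24, C41
\end{abstract}

\section{Introduction}

A policy that has not been tried can be assessed by asking how an outcome would
be distributed if the covariates were changed. \citet{Rothe} answers this
question by estimating the conditional distribution of the outcome and averaging
it over the new covariates. When the outcome is a right-censored duration, such
as an unemployment spell, \citet{Su} averages a version of the conditional
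Kaplan-Meier estimator of \citet{Beran} instead. Theorem~1 of that paper gives
the joint Gaussian limit of this average and the estimator of \citet{KM}, and
all inference on policy effects is derived from it.

Our objective is a simpler proof of that theorem. The original argument starts
from two representation theorems: that of \citet{LS} for the Kaplan-Meier
estimator, and that of \citet{Liang} for the conditional estimator, which holds
almost surely and uniformly in time and covariates. It then replaces the average
over covariates by an integral, using a Donsker class of smooth functions. Next
it expands the reciprocal of a density estimator and bounds the resulting
degenerate U-processes by a theorem of \citet{Sherman}. These bounds and the
final limit theorem require four classes of functions to be shown Euclidean.

Three observations make all of this unnecessary. First, the conditional
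estimator is evaluated at only $n$ points. Given the data of individual $i$, the
$i$th point is nonrandom and the sample is still independent, with one
degenerate member. Moment bounds at a fixed point therefore suffice. Second,
both estimators are built from weighted Nelson-Aalen estimators, so one
linearization serves for both. Third, the only supremum that remains is over
time, and every process involved has bounded variation in time. For independent
processes $V_j$ with total variation $\|V_j\|_v$,
\begin{equation}\label{key}
\E\sup_t\Big|\sum_j\big(V_j(t)-\E V_j(t)\big)\Big|^2
\le 16\sum_j\E\|V_j\|_v^2 .
\end{equation}
This inequality and its fourth-moment form take a few lines to prove, and they
control every random term below. Apart from elementary facts, we use only Doob's
inequality, the multivariate central limit theorem, and the usual criterion for
weak convergence of bounded processes.

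Averages of conditional Kaplan-Meier estimators were studied by \citet{Akritas},
and related weighted averages by \citet{Lopez}. The closest analysis that we
know is that of \citet{ACP}, who treat leave-one-out inverse probability of
censoring weights with a nonnegative kernel. They already obtain second-order
terms of size $1/(nh^d)$, up to a logarithm, by concentration inequalities for
U-processes indexed by classes of VC type. Like them, we expand the reciprocal
of the risk set and treat the quadratic term as a double sum. This step is
classical for the unconditional estimator \citep{MR,Stute}, and \citet{BH} give
a kernel-weighted decomposition for heterogeneous data. Our two probabilistic
devices are also known. Symmetrizing and then sorting is an argument from the
theory of weighted empirical processes \citep[see][]{MZ}; in Banach space terms,
(\ref{key}) says that an embedding has type~2 \citep[cf.][]{PX}. Splitting the
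indices of a double sum into two groups is the decoupling argument of
\citet{BT}, as presented by \citet{Vershynin}. Our contribution is to reduce the
whole theorem to these two devices.

We work on a fixed interval $[0,\zeta^*]$, and $\|\cdot\|$ is the supremum norm
there. The space $\mathbb D[0,\zeta^*]$ of c\`adl\`ag functions carries this
norm, and $\Rightarrow$ is weak convergence in the sense of
\citet[Chapter~18]{vdV}. A \emph{path} is a right-continuous function $f$ of
bounded variation on $[0,\zeta^*]$. It defines a signed measure $df$ by
$df([0,t])=f(t)$, and we put $\|f\|_v=|df|([0,\zeta^*])$, so that
$\|f\|\le\|f\|_v$. Integrals $\int_0^t$ are over $[0,t]$. Expectations of random
paths are taken pointwise, and we condition on some of a set of independent
variables by integrating out the others. Finally, $a\lesssim b$ means that $a$
is at most a constant times $b$. The constant may depend on the model and the
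kernel, but not on $n$, the time, or the covariate value.

Section~\ref{sec:model} recalls the model and the estimators.
Section~\ref{sec:theory} states the representations and the theorem, and
Section~\ref{sec:end} concludes. The Appendix contains the proofs.

\section{Model and estimation}\label{sec:model}

\subsection{Setup and objects of interest}

The duration is $T=\varphi(X,\varepsilon)\ge0$, where $X\in\mathbb R^d$ is a
vector of covariates, $\varphi$ is unknown, and $\varepsilon$ takes values in an
arbitrary measurable space. With a censoring time $C\ge 0$, one observes
$Y=\min\{T,C\}$ and $\delta=\mathbf 1[T\le C]$. A policy replaces $X$ by $X^*$
and produces the duration $T^*=\varphi(X^*,\varepsilon)$. The object of interest
is the pair of distribution functions $\mathbf F=(F_{T^*},F_T)^\top$. As in
\citet{Su}, each of $T$, $C$, $X$ and $X^*$ has a density, and the densities of
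$X$ and $X^*$ are called $m$ and $m^*$. We put $Z=(Y,\delta,X,X^*)$ and
\[
N(t)=\mathbf 1[Y\le t,\ \delta=1],\qquad R(t)=\mathbf 1[Y\ge t].
\]
A subscript on any of these variables refers to an individual.

\subsection{Nonparametric identification and estimation}

\noindent\textbf{Assumption D} (Data).
The observations $Z_1,\dots,Z_n$ are independent copies of $Z$.

\medskip\noindent\textbf{Assumption I} (Identification).
The variables $T$ and $C$ are independent, both unconditionally and given $X$.
The variable $\varepsilon$ is independent of $X$ and is independent of $X^*$.

\medskip
Assumption D leaves the dependence between $X_i^*$ and $(Y_i,\delta_i,X_i)$
unrestricted. In particular, it covers both a manipulation $X^*=\pi(X)$ and
covariates drawn from a second, independent sample. By Assumption I,
$x\mapsto\Prob(\varphi(x,\varepsilon)\le t)$ is a version of $F_{T|X}(t|x)$, and
its mean under $m^*$ is $F_{T^*}(t)$. Assumption SP below makes $m$ positive on
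the support of $X^*$, so the choice of version does not matter and
\begin{equation}\label{ident}
F_{T^*}(t)=\E F_{T|X}(t|X^*).
\end{equation}

Take a kernel $K$ and a bandwidth $h=h_n$, and let $K_h(u)=h^{-d}K(u/h)$. The
estimator of \citet{Su} is $\hat{\mathbf F}=(\hat F_{T^*},\hat F_T)^\top$, where
\begin{align*}
\hat F_{T^*}(t)&=\frac1n\sum_{i=1}^n\hat F_{T|X}(t|X_i^*),\\
\hat F_{T|X}(t|x)&=1-\exp\Bigg\{-\sum_{j=1}^n
 \frac{K_h(x-X_j)N_j(t)}{\sum_{\ell}K_h(x-X_\ell)R_\ell(Y_j)}\Bigg\},\\
\hat F_T(t)&=1-\prod_{j=1}^n\Bigg(1-\frac{N_j(t)}{\sum_\ell R_\ell(Y_j)}\Bigg).
\end{align*}
We have cancelled the common denominator of the Nadaraya-Watson weights. The
last line is the Kaplan-Meier estimator because ties have probability
zero.\footnote{A fraction with zero numerator is read as zero. Since $K$ may take
negative values, another denominator may vanish, and $\hat F_{T^*}$ may then be
defined arbitrarily. The proof of Proposition~\ref{P3} shows that the
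probability of this event tends to zero.}

\section{Asymptotic theory}\label{sec:theory}

\subsection{Representations}

We list only the conditions that the proof uses. Fix an integer $r\ge2$.

\medskip\noindent\textbf{Assumption K} (Kernel).
The function $K$ is bounded, measurable and zero outside $[-1,1]^d$. It satisfies
$\int K(u)\,du=1$, and $\int u^\alpha K(u)\,du=0$ for all multi-indices with
$1\le|\alpha|\le r-1$.

\medskip\noindent\textbf{Assumption B} (Bandwidth).
The sequence $\rho_n=h^r+1/(nh^d)$ satisfies $\sqrt n\,\rho_n\to0$.

\medskip\noindent\textbf{Assumption SP} (Support).
The density $m^*$ vanishes outside a compact subset $J^*$ of a bounded open
rectangle $U$. Both $m(x)$ and $1-F_{Y|X}(\zeta^*|x)$ are bounded away from zero
on $U$.

\medskip
Call a family of functions on $U$ \emph{smooth} if its members have all partial
derivatives of orders $0,\dots,r$, and one constant bounds all of them.

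\medskip\noindent\textbf{Assumption SM} (Smoothness).
Given $X=x\in U$, both $T$ and $C$ have densities. The functions $m$, $m^*$,
$F_{T|X}(t|\cdot)$, $F_{C|X}(t|\cdot)$ and $f_{T|X}(t|\cdot)$, for
$t\in[0,\zeta^*]$, form a smooth family.

\medskip
The hypotheses of Theorem~1 of \citet{Su} imply all of ours. To check this, we
use the labels of that paper. Assumptions D and I are its sampling scheme (see
its Section~3.2) and I1--I3. Assumption K follows from K1--K3. Conditions B1--B3
say that $h\to0$, $nh^{3d}/(\log n)^3\to\infty$ and $nh^{2r}\to0$, whereas
Assumption B asks only for $nh^{2d}\to\infty$ and $nh^{2r}\to0$. For $U$, take
the interior of the enlarged rectangle $J^*_{v_0}$ of SP2. Then SP1--SP3 give
Assumption SP, and SM1, SM2 and SM4 give the bounds on derivatives in Assumption
SM. The functions themselves are bounded too. Indeed, $m$ and $m^*$ have bounded
gradients on $U$, and by SM3 the densities $f_{T|X}(\cdot|x)$ share a Lipschitz
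constant $b$, so they are at most $\sqrt{2b}$.

The following proposition linearizes a weighted Nelson-Aalen estimator. The
weights may be negative, and the observations need not have the same law.

\begin{Pro}\label{P1}
Let $(w_j,Y_j,\delta_j)$, $1\le j\le n$, be independent random elements of
$\mathbb R\times[0,\infty)\times\{0,1\}$. Let $q$ and $\Lambda$ be nonrandom
continuous functions on $[0,\zeta^*]$, with $q>0$, $\Lambda$ nondecreasing and
$\Lambda(0)=0$. Define
\[
\hat q=\sum_jw_jR_j,\qquad
\hat\Lambda(t)=\sum_jw_j\int_0^t\frac{dN_j}{\hat q},\qquad
L_j(t)=w_j\int_0^t\frac{dN_j-R_j\,d\Lambda}{q}.
\]
Suppose that, for some $c\ge1$ and $\rho\in(0,1]$,
\begin{gather}
\|\Lambda\|\le c,\qquad \|1/q\|\le c,\qquad \max_j|w_j|\le c\rho,\qquad
\sum_j\E|w_j|\le c,\label{size}\\
\|\E\hat q-q\|+\sum_j\|\E L_j\|_v\le c\rho.\label{bias}
\end{gather}
Then the event $A=\{\|\hat q/q-1\|\le1/2,\ \sum_j|w_j|\le2c\}$ satisfies
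\[
\Prob(A^c)\lesssim\rho^2,\qquad
\E\Big[\mathbf 1_A\Big\|1-e^{-(\hat\Lambda-\Lambda)}-\sum_jL_j\Big\|\Big]
\lesssim\rho,
\]
with constants that depend only on $c$.
\end{Pro}

To apply it, let $S=1-F_T$, $H=1-F_Y$ and $\lambda=f_T/S$. For $x\in U$, define
$S(\cdot|x)$, $H(\cdot|x)$ and $\lambda(\cdot|x)$ in the same way from the
conditional laws. By Assumption SP, $H$ and $H(\cdot|x)$ are bounded away from
zero on $[0,\zeta^*]$, uniformly in $x\in U$, and so are the larger functions
$S$ and $S(\cdot|x)$. Assumption I gives $H=S(1-F_C)$ and
$\E N(t)=\int_0^t(1-F_C)f_T\,ds$, and likewise given $X=x$. Hence
\begin{align}
\E R(t)&=H(t),&\E N(t)&=\int_0^tH(s)\lambda(s)\,ds,\label{haz}\\
\E[R(t)|X=x]&=H(t|x),&\E[N(t)|X=x]&=\int_0^tH(s|x)\lambda(s|x)\,ds.\label{chaz}
\end{align}
By these identities, the functions $\xi$ and $\xi^*$ of \citet{Su} can be
written as
\begin{align*}
\xi(Y,\delta;t)&=S(t)\int_0^t\frac{dN(s)-R(s)\lambda(s)\,ds}{H(s)},\\
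\xi^*(Y,\delta;t,x)&=S(t|x)\int_0^t\frac{dN(s)-R(s)\lambda(s|x)\,ds}{H(s|x)}.
\end{align*}
The influence functions of $\hat F_{T^*}$ and $\hat F_T$ are
\begin{align*}
\psi_1(t,Z)&=F_{T|X}(t|X^*)-F_{T^*}(t)+\xi^*(Y,\delta;t,X)\frac{m^*(X)}{m(X)},\\
\psi_2(t,Z)&=\xi(Y,\delta;t),
\end{align*}
where the last term of $\psi_1$ is zero if $X\notin J^*$. Both have mean zero by
(\ref{ident}), (\ref{haz}) and (\ref{chaz}). Using Proposition~\ref{P1} first
with equal weights and then with kernel weights leads to the two
representations.

\begin{Pro}\label{P2}
Under Assumptions D, I and SP,
\[
\Big\|\hat F_T-F_T-\frac1n\sum_{j=1}^n\psi_2(\cdot,Z_j)\Big\|=O_p(1/n).
\]
\end{Pro}

\begin{Pro}\label{P3}
Under Assumptions D, I, K, B, SP and SM,
\[
\Big\|\hat F_{T^*}-F_{T^*}-\frac1n\sum_{j=1}^n\psi_1(\cdot,Z_j)\Big\|
=O_p(\rho_n).
\]
\end{Pro}

\subsection{Asymptotic properties}

For $t=(t_1,t_2)$, let $\Psi(t,Z)=(\psi_1(t_1,Z),\psi_2(t_2,Z))^\top$. By the
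comparison of assumptions above, the next result contains Theorem~1 of
\citet{Su}.

\begin{Thm}\label{T1}
Under Assumptions D, I, K, B, SP and SM,
\[
\sqrt n\,(\hat{\mathbf F}-\mathbf F)\Rightarrow\mathbb F
\qquad\text{in }\mathbb D[0,\zeta^*]\times\mathbb D[0,\zeta^*].
\]
The limit $\mathbb F$ is Gaussian with mean zero, and its covariance at
$s,t\in[0,\zeta^*]^2$ is $\E[\Psi(s,Z)\Psi(t,Z)^\top]$.
\end{Thm}

Limit laws for Hadamard differentiable policy effects follow by the functional
delta method, as in Theorem~2 of \citet{Su}. A bandwidth satisfying Assumption B
exists whenever $r>d$, while the original conditions need $r>3d/2$. For example,
a kernel of order four now accommodates three covariates.

\section{Conclusion}\label{sec:end}

The joint limit of the two Kaplan-Meier estimators follows from second and
fourth moments of sums of processes of bounded variation. At each counterfactual
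covariate value, the linearization has an error of order $\rho_n$ outside an
event of probability $O(\rho_n^2)$. The single condition $\sqrt n\,\rho_n\to0$
thus makes both the errors and the $n$ exceptional events negligible.
Proposition~\ref{P1} does not refer to kernels, so it may also be useful for
other weighting schemes.

\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}

The proofs use three lemmas, which are stated and proved in
Section~\ref{sec:lemmas} and do not depend on the propositions.
Lemma~\ref{L1} is the maximal inequality, Lemma~\ref{L2} is its consequence for
double sums, and Lemma~\ref{L3} is the usual bound on smoothing bias.

\subsection{Proof of Proposition~\ref{P1}}

\begin{proof}
Let $D=\hat q/q-1$ and $L=\sum_jL_j$. By (\ref{size}),
\[
\|L_j\|_v\lesssim|w_j|,\qquad \sum_j\E w_j^2\lesssim\rho,\qquad
\sum_j\E w_j^4\lesssim\rho^3 .
\]
Apply Lemma~\ref{L1} to the paths $t\mapsto w_jR_j(\zeta^*-t)$, to the paths
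$L_j$, and to the constant paths $|w_j|$. With (\ref{bias}) for the means, this
gives
\begin{equation}\label{fourth}
\E\|D\|^4+\E\|L\|^4+\E\Big|\sum_j\big(|w_j|-\E|w_j|\big)\Big|^4\lesssim\rho^2 .
\end{equation}
Markov's inequality yields $\Prob(A^c)\lesssim\rho^2$.

On $A$, the definitions give the identity
\[
\hat\Lambda(t)-\Lambda(t)=\int_0^t\frac{dL}{1+D}
=L(t)-\int_0^tD\,dL+\int_0^t\frac{D^2}{1+D}\,dL .
\]
Also $\|L\|_v\lesssim1$ on $A$, so $L$ and $\hat\Lambda-\Lambda$ are bounded
there by a constant. For bounded $u$ and $u'$ we have
$|1-e^{-u}-u'|\lesssim|u-u'|+|u'|^2$. Therefore, on $A$,
\[
\big\|1-e^{-(\hat\Lambda-\Lambda)}-L\big\|
\lesssim\Big\|\int_0^\cdot D\,dL\Big\|+\|D\|^2+\|L\|^2 .
\]
The last two terms have expectation $O(\rho)$ by (\ref{fourth}).

For the first term, write $D=\E D+\sum_ig_i$, where $g_i=(w_iR_i-\E[w_iR_i])/q$.
The function $g_i$ is centered and bounded by $a_i=c(|w_i|+\E|w_i|)$. For
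$i\ne j$, the mean of $\int_0^\cdot g_i\,dL_j$ given the $i$th triple is
$\int_0^\cdot g_i\,d(\E L_j)$, whose supremum norm is at most $a_i\|\E L_j\|_v$.
Lemma~\ref{L2}, with $g_{ij}=g_i$ and $\mu_j=L_j$, now gives
\begin{align*}
\E\Big\|\int_0^\cdot D\,dL\Big\|
&\le\|\E D\|\sum_j\E\|L_j\|_v+\sum_i\E a_i\sum_j\|\E L_j\|_v\\
&\qquad+17\Big(\sum_i\E a_i^2\sum_j\E\|L_j\|_v^2\Big)^{1/2}.
\end{align*}
Each of the three terms is $O(\rho)$ by (\ref{size}) and (\ref{bias}).
\end{proof}

\subsection{Proof of Proposition~\ref{P2}}

\begin{proof}
Use Proposition~\ref{P1} with $w_j=\rho=1/n$, $q=H$ and $\Lambda=-\log S$.
Condition (\ref{size}) holds because $H(\zeta^*)>0$, and the left side of
(\ref{bias}) is zero by (\ref{haz}). Multiplying the conclusion by
$S=e^{-\Lambda}$ proves the claim with $1-e^{-\hat\Lambda}$ in place of
$\hat F_T$. On $A$, the numbers $\alpha_j=N_j(t)/\sum_\ell R_\ell(Y_j)$ lie in
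$[0,1]$ and are $O(1/n)$, uniformly in $t\le\zeta^*$. Hence
\[
\big|1-e^{-\hat\Lambda(t)}-\hat F_T(t)\big|
=\Big|\prod_j(1-\alpha_j)-\prod_je^{-\alpha_j}\Big|
\le\sum_j\alpha_j^2\lesssim\frac1n . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{P3}}

\begin{proof}
Let $n$ be large. Smoothness of families is preserved by sums, by products, by
reciprocals of functions bounded away from zero, and, through dominated
convergence, by integration over $s\in[0,t]$. Thus $H(t|\cdot)$,
$\lambda(t|\cdot)$ and $\xi^*(y,\delta;t,\cdot)$ form smooth families as
$t\in[0,\zeta^*]$, $y$ and $\delta$ vary. For $x\in J^*$, define
\[
k_j(t,x)=\frac{K_h(x-X_j)}{m(x)}\,\xi^*(Y_j,\delta_j;t,x),\qquad
\bar k_j(t)=\int_{J^*}k_j(t,x)m^*(x)\,dx .
\]

\emph{Step 1: linearization.}
Fix $x\in J^*$. In the notation of Proposition~\ref{P1}, take
\[
w_j=K_h(x-X_j)/n,\qquad q=m(x)H(\cdot|x),\qquad\Lambda=-\log S(\cdot|x).
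\]
Then
\[
\hat F_{T|X}(\cdot|x)-F_{T|X}(\cdot|x)
=S(\cdot|x)\big(1-e^{-(\hat\Lambda-\Lambda)}\big),\qquad
k_j(\cdot,x)=nS(\cdot|x)L_j .
\]
Since $K$ is bounded and $m$ is bounded on $U$, we have $|w_j|\lesssim\rho_n$
and $\E|w_j|\lesssim1/n$. By (\ref{chaz}),
\begin{align*}
n\E[w_jR_j(t)]&=\int K_h(x-z)m(z)H(t|z)\,dz,\\
n\E L_j(t)&=\int_0^t\Big\{\int K_h(x-z)m(z)H(s|z)
 \big[\lambda(s|z)-\lambda(s|x)\big]\,dz\Big\}\frac{ds}{q(s)} .
\end{align*}
By Lemma~\ref{L3}, the first line is $q(t)+O(h^r)$ and the expression in braces
is $O(h^r)$. So, uniformly in $x\in J^*$,
\begin{equation}\label{kbias}
\|n\E[w_jR_j]-q\|\lesssim h^r,\qquad
\|\E k_j(\cdot,x)\|\le n\|\E L_j\|_v\lesssim h^r .
\end{equation}

Now condition on $Z_i$ and take $x=X_i^*$. The triples $(w_j,Y_j,\delta_j)$ with
$j\ne i$ are independent and satisfy the bounds just proved. The $i$th triple is
constant. It contributes $O(|w_i|+1/n)=O(\rho_n)$ to the sum in (\ref{size}) and
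to the left side of (\ref{bias}). Hence Proposition~\ref{P1} applies
conditionally, with $\rho=\rho_n$ and with a constant $c$ that does not depend
on $n$, $i$ or $Z_i$. Call the resulting event $A_i$. Then
$\Prob(\bigcup_iA_i^c)\lesssim n\rho_n^2\to0$, and $\hat F_{T^*}$ is well defined
on $\bigcap_iA_i$. Averaging the conclusion of Proposition~\ref{P1} over $i$ and
using Markov's inequality, we obtain
\begin{equation}\label{lin}
\Big\|\hat F_{T^*}-\frac1n\sum_iF_{T|X}(\cdot|X_i^*)
-\frac1{n^2}\sum_{i,j}k_j(\cdot,X_i^*)\Big\|=O_p(\rho_n).
\end{equation}

\emph{Step 2: averaging.}
Let $\mu_j(t)=t+N_j(t)$. By the product rule,
$k_j(t,x)=\int_0^t\kappa_j(s,x)\,d\mu_j(s)$, where
\[
\kappa_j(s,x)=\frac{K_h(x-X_j)}{m(x)}\times
\begin{cases}
S(s|x)/H(s|x),&s=Y_j,\\
-\lambda(s|x)\big[\xi^*(Y_j,\delta_j;s,x)+R_j(s)S(s|x)/H(s|x)\big],&s\ne Y_j .
\end{cases}
\]
In particular $|\kappa_j|\lesssim h^{-d}$. Apply Lemma~\ref{L2} to
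\[
g_{ij}(s)=\kappa_j(s,X_i^*)-\int_{J^*}\kappa_j(s,x)m^*(x)\,dx ,
\]
which is centered given $Z_j$ when $i\ne j$, and take $a_i$ to be a constant
multiple of $h^{-d}$. Here $G_{ij}=k_j(\cdot,X_i^*)-\bar k_j$, and
(\ref{kbias}) gives $\|\E[G_{ij}|Z_i]\|\lesssim h^r$ for $i\ne j$. Therefore
\begin{equation}\label{avg}
\E\Big\|\frac1{n^2}\sum_{i,j}k_j(\cdot,X_i^*)-\frac1n\sum_j\bar k_j\Big\|
\lesssim\frac{n^2h^r+nh^{-d}}{n^2}=\rho_n .
\end{equation}
Finally, the functions $\xi^*(y,\delta;t,\cdot)\,m^*/m$ form a smooth family and
vanish outside $J^*$. By Lemma~\ref{L3}, for every value of $Z_j$,
\[
\Big\|\bar k_j-\xi^*(Y_j,\delta_j;\cdot,X_j)\frac{m^*(X_j)}{m(X_j)}\Big\|
\lesssim h^r .
\]
Together with (\ref{lin}) and (\ref{avg}), this proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

\begin{proof}
By Propositions~\ref{P2} and~\ref{P3} and Assumption B, it suffices to prove the
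convergence of $n^{-1/2}\sum_j\Psi(\cdot,Z_j)$. We regard this as one real
process indexed by two disjoint copies of $[0,\zeta^*]$. By Theorem~18.14 of
\citet{vdV}, a sequence of bounded processes converges weakly in the supremum
norm to a tight limit if
\begin{itemize}
\item[(a)] its finite-dimensional distributions converge, and
\item[(b)] for all $\eta_1,\eta_2>0$ there is a finite partition of the index
set for which the outer probability that the oscillation on some cell is at
least $\eta_1$ has limit superior at most $\eta_2$.
\end{itemize}
Since $\Psi$ is bounded and centered, the central limit theorem gives (a), with
the stated Gaussian limit.

For (b), let $\psi$ be $\psi_1$ or $\psi_2$. The path $\psi(\cdot,Z)$ has
variation at most a constant, and the measure $d\psi(\cdot,Z)$ can have an atom
only at $Y$. As $Y$ has a continuous law, $\nu=\E|d\psi(\cdot,Z)|$ is a finite
measure without atoms. Given $\eta>0$, partition $[0,\zeta^*]$ into finitely
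many intervals $I_k$ with $\nu(I_k)\le\eta$. Let $\omega_k$ be the oscillation
of $n^{-1/2}\sum_j\psi(\cdot,Z_j)$ on $I_k$. The paths
\[
V_j(t)=n^{-1/2}\int_0^t\mathbf 1_{I_k}\,d\psi(\cdot,Z_j)
\]
are centered and satisfy $\omega_k\le2\|\sum_jV_j\|$. Moreover
$\sqrt n\,\|V_j\|_v$ is bounded and has mean $\nu(I_k)$, so its second and fourth
moments are $O(\nu(I_k))$. Lemma~\ref{L1} gives
\[
\E\max_k\omega_k^4\le\sum_k\E\omega_k^4
\lesssim\sum_k\Big(\nu(I_k)^2+\frac{\nu(I_k)}n\Big)\lesssim\eta+\frac1n ,
\]
with constants that do not depend on the partition. Since $\eta$ is arbitrary,
Markov's inequality gives (b). All the processes lie in the closed subspace
$\mathbb D[0,\zeta^*]\times\mathbb D[0,\zeta^*]$, so the limit lies there and
the convergence holds in that space.
\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

In the first two lemmas, each random path has variation bounded by some
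nonrandom number, so all expectations are finite. Suprema and variations of
random paths are measurable by right continuity.

\begin{Lem}\label{L1}
Let $V_1,\dots,V_n$ be independent random paths, and let
$V=\sum_j(V_j-\E V_j)$. Then
\[
\E\|V\|^2\le16\sum_j\E\|V_j\|_v^2,\qquad
\E\|V\|^4\le152\Big[\Big(\sum_j\E\|V_j\|_v^2\Big)^2+\sum_j\E\|V_j\|_v^4\Big].
\]
\end{Lem}

\begin{proof}
Let $p\in\{2,4\}$. Take an independent copy $(V_j')$ of $(V_j)$ and independent
uniform signs $e_j$. By Jensen's inequality and symmetry,
\[
\E\|V\|^p\le\E\Big\|\sum_je_j(V_j-V_j')\Big\|^p
\le2^p\,\E\Big\|\sum_je_jV_j\Big\|^p .
\]
Condition on the $V_j$, put $b_j=\|V_j\|_v$, and discard the indices with
$b_j=0$. Independently of each other and of the signs, draw times $\tau_j$ from
the probability measures $|dV_j|/b_j$. Let $\sigma_j\in\{-1,1\}$ be the value at
$\tau_j$ of the density of $dV_j$ with respect to $|dV_j|$. Then $V_j(t)$ is the
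mean of $\sigma_jb_j\mathbf 1[\tau_j\le t]$, so by Jensen's inequality
\[
\E\Big\|\sum_je_jV_j\Big\|^p
\le\E\sup_t\Big|\sum_{j:\,\tau_j\le t}e_j\sigma_jb_j\Big|^p .
\]
Now condition on the $\tau_j$ as well, and order the indices by increasing
$\tau_j$. The sums on the right are then among the partial sums $M_k$ of a
sequence of independent centered variables. Doob's inequality states that
$\E\max_k|M_k|^p\le(p/(p-1))^p\,\E|M|^p$, where $M$ is the full sum. Here
$\E M^2=\sum_jb_j^2$ and $\E M^4\le3(\sum_jb_j^2)^2$. It remains to average over
the $V_j$, using $\E(\sum_jb_j^2)^2\le(\sum_j\E b_j^2)^2+\sum_j\E b_j^4$ and
$3(8/3)^4<152$.
\end{proof}

\begin{Lem}\label{L2}
Let $W_1,\dots,W_n$ be independent. For each $j$, let the random path $\mu_j$
and the bounded random variable $a_j$ be functions of $W_j$. Let
$g_{ij}(s)=g_{ij}(s,W_i,W_j)$ be jointly measurable, with $|g_{ij}(s)|\le a_i$.
For $i\ne j$, suppose that $\E g_{ij}(s,W_i,w)=0$ for all $s$ and $w$. Then the
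paths $G_{ij}(t)=\int_0^tg_{ij}\,d\mu_j$ satisfy
\[
\E\Big\|\sum_{i,j}G_{ij}\Big\|
\le\sum_{i\ne j}\E\big\|\E[G_{ij}|W_i]\big\|+17\beta,
\qquad\text{where }\ \beta^2=\sum_i\E a_i^2\,\sum_j\E\|\mu_j\|_v^2 .
\]
\end{Lem}

\begin{proof}
The diagonal contributes at most $\sum_i\E[a_i\|\mu_i\|_v]\le\beta$. For
$i\ne j$, let $\tilde G_{ij}=G_{ij}-\E[G_{ij}|W_i]$. A quarter of the subsets $I$
of $\{1,\dots,n\}$ contain $i$ but not $j$, so
\[
\sum_{i\ne j}\tilde G_{ij}
=\frac4{2^n}\sum_I\ \sum_{j\notin I}\sum_{i\in I}\tilde G_{ij}.
\]
It therefore suffices to show that
$\E\|\sum_{j\notin I}\sum_{i\in I}\tilde G_{ij}\|^2\le16\beta^2$ for each $I$.

Given $(W_i)_{i\in I}$, the paths $V_j=\sum_{i\in I}G_{ij}$, $j\notin I$, are
independent, and their centered versions are $\sum_{i\in I}\tilde G_{ij}$. By
Lemma~\ref{L1}, the expectation in question is at most
$16\sum_{j\notin I}\E\|V_j\|_v^2$. By the Cauchy-Schwarz inequality,
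\[
\|V_j\|_v^2\le\|\mu_j\|_v\int_0^{\zeta^*}
\Big(\sum_{i\in I}g_{ij}(s)\Big)^2\,|d\mu_j|(s).
\]
Given $W_j$, the variables $g_{ij}(s)$, $i\in I$, are independent and centered.
Hence $\E\|V_j\|_v^2\le\E\|\mu_j\|_v^2\sum_i\E a_i^2$, and summing over $j$
completes the proof.
\end{proof}

\begin{Lem}\label{L3}
Let Assumption K hold and let $\Phi$ be a smooth family. For small $h$ and
either choice of sign,
\[
\Big|\int K(u)\phi(x\pm hu)\,du-\phi(x)\Big|\lesssim h^r
\]
uniformly in $\phi\in\Phi$ and $x\in J^*$. If the members of $\Phi$ vanish
outside $J^*$ and are extended by zero, the bound is uniform in
$x\in\mathbb R^d$.
\end{Lem}

\begin{proof}
For small $h$, the cube $x+h[-1,1]^d$ lies in $U$ for all $x\in J^*$. The
derivatives of $\phi$ of order at most $r-1$ are uniformly Lipschitz on $U$. So
for $u\in[-1,1]^d$, $\phi(x\pm hu)$ differs by $O(h^r)$ from its Taylor
polynomial of degree $r-1$ at $x$. By Assumption K, the integral of this
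polynomial against $K$ is $\phi(x)$. In the second case, $J^*$ is a compact
subset of the open set $U$, so the extensions obey the same derivative bounds on
all of $\mathbb R^d$, and the argument applies at every $x$.
\end{proof}

\end{document}
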